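# ON EXACTLY SELFOPTIMIZING STRATEGIES WITH A CONSTANT DECISION HORIZON FOR BANDIT PROBLEMS WITH CONTROLLED ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with controlled Markov arms, each control starts from the state left by another one, so the observed average costs are biased. The usual remedy is a decision horizon that tends to infinity. We show that the ordinary confidence bound index needs no such remedy. It attains the best average cost almost surely with a constant horizon, provided that the cost over one horizon can fall on either side of its stationary mean. For binary costs with probabilities bounded away from 0 and 1, horizon one suffices. In general a horizon of the order of the inverse asymptotic variance suffices, whatever the gaps between the controls, and this order is sharp. A logarithmic regret bound is also proved. Forcing fails for every constant horizon, and Thompson sampling fails for horizon one.

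*2020 Mathematics Subject Classification*: 93E35, 90C40, 62L05.
*Key words and phrases*: multiarmed bandit, controlled Markov chain, decision horizon, confidence bound, selfoptimizing strategy.

## 1. Introduction

We consider the model of Drabik [5]. There are $N$ arms with a measurable state space $E$, and a finite family $\vartheta=\{u_1,\dots,u_r\}$ of Markov control functions. An *action* $a=(j,k)$ consists in playing arm $j$ with the control $u_k$, so there are $K=Nr\ge2$ actions. If $a$ is used at time $t$, a cost $y_t\in[0,1]$ is incurred and arm $j$ moves. Given the past $\mathfrak F_t$, the joint law of the cost and the new state depends only on $a$ and on the current state $x$ of arm $j$. This law is unknown to the controller. In [5] the cost is a function of $x$ and $u_k(x)$, while here it may also be random.

Let $P_a$ be the transition operator and $c_a(x)$ the mean cost. We write $P^a_x$ and $E^a_x$ for the process $(x_t,y_t)$ that starts at $x$ and always uses $a$. We assume that there are $0<\gamma<1$ and invariant probability measures $\pi_a$ such that

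$$|P_a^n(x,A)-\pi_a(A)|\le\gamma^n\quad\text{for all } a,\ x,\ A \text{ and } n\ge1. \tag{1.1}$$

Unlike [5], we impose this only on the controls from $\vartheta$. Put

$$B=\frac1{1-\gamma},\quad \lambda_a=\int c_a\,d\pi_a,\quad \lambda^*=\min_a\lambda_a,\quad \Delta_a=\lambda_a-\lambda^*,\quad J(t)=t^{-1}\sum_{s<t}y_s .$$

A strategy has *decision horizon* $\kappa$ if it selects actions only at multiples of $\kappa$. It is *selfoptimizing* if $J(t)\to\lambda^*$ a.s. When $\vartheta$ is an $\varepsilon$-optimal family in the sense of [10], $\lambda^*$ is within $\varepsilon$ of the optimum over all arms and all Markov controls.

The strategies of [5] compare the current average costs of the actions. With a constant horizon they reach $\lambda^*$ up to an error $O(B/\kappa)$, and this error is removed by letting the horizon grow. We ask whether the growth is necessary. *Can a rule that only compares current average costs and numbers of plays be exactly selfoptimizing with a constant horizon, chosen without regard to the gaps $\Delta_a$?*

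We show that the index rule UCB1 of [1], with no correction for the bias, is such a rule. Let $Z=\sum_{t<\kappa}(y_t-\lambda_a)$. Our only further assumption is

$$\nu:=\min_a\,\inf_{x\in E}\,\min\{E^a_xZ^+,\;E^a_xZ^-\}>0. \tag{1.2}$$

The bias $E^a_xZ$ may be much larger than both $\nu$ and $\kappa\Delta_a$.

For uncontrolled arms that rest when not played, switching causes no bias and the index rule is known to work [11]. For interacting actions, exact optimality is obtained in [6] with phases of growing length. Logarithmic and square root regret bounds are proved in [2] and [7] for algorithms that are built to switch rarely.

The closest results are those of [8] and [9], where the index rule is applied to the controls of a Markov decision process. Their bound ([9], Proposition 2) requires a horizon of order at least $1/\min_{\Delta_a>0}\Delta_a$. It also contains the sum of the reciprocals of the successive horizons, which grows linearly when the horizon is constant. Under a noise condition we remove both restrictions.

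Three earlier ideas enter the proofs. Boone [3] showed, for independent Bernoulli rewards, that index rules explore in bursts while Thompson sampling makes isolated trials. In that setting the bursts are a defect, but here they are what overcomes the bias. The monotonicity in Lemma 3.2 is akin to that of the prevailing charge in [12]. Arbitrarily slowly growing confidence terms were studied, for independent rewards, in [4].

The strategy is defined in Section 2. The main result, Theorem 3.1, is proved in Section 3. Section 4 gives bounds for a finite duration, and Section 5 contains the counterexamples.

We first find horizons for which (1.2) holds. Fix $a$ and drop it from the notation. By (1.1), for bounded measurable $f$ the function $\hat f=\sum_{n\ge0}(P^nf-\pi f)$ satisfies $\hat f-P\hat f=f-\pi f$ and $|\hat f|\le B\operatorname{osc}f$. Put $h=\hat c$ and

$$D_t=y_t-\lambda+h(x_{t+1})-h(x_t),\qquad M(t)=\sum_{s<t}D_s. \tag{1.3}$$

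Then $|h|\le B$, $|D_t|\le3B$, and $M$ is a martingale under $P_x^a$. The number $\sigma_a^2=\int E^a_xD_0^2\,\pi_a(dx)$ is the asymptotic variance of the cost. Let $\sigma=\min_a\sigma_a$.

**LEMMA 1.1.** *If $\sigma\sqrt\kappa\ge30B$, then $\nu\ge\sigma\sqrt\kappa/12$.*

*Proof.* Let $v(x)=E_xD_0^2$. Since $E_x\{y_0-\lambda+h(x_1)\}=h(x)$, we have

$$v=P(h^2)-h^2+q,\qquad q(x)=E_x\{(y_0-\lambda)^2+2(y_0-\lambda)h(x_1)\}.$$

Here $\pi q=\sigma_a^2$ and $\operatorname{osc}q\le5B$. Hence $w=\hat q-h^2$ satisfies $w-Pw=v-\sigma_a^2$ and $\operatorname{osc}w\le11B^2$. It follows that $M(t)^2-t\sigma_a^2+w(x_t)$ is a martingale.

Put $\rho=\sigma_a\sqrt\kappa\ge30B$ and $\zeta=\kappa\wedge\inf\{t:|M(t)|\ge\rho/2\}$. By optional stopping,

$$\sigma_a^2E_x\zeta\le(\rho/2+3B)^2+11B^2\le\tfrac25\rho^2 .$$

Thus $P_x(\zeta<\kappa)\ge3/5$, and $E_x|M(\kappa)|\ge E_x|M(\zeta)|\ge3\rho/10$. Since $E_xM(\kappa)=0$ and $|Z-M(\kappa)|\le2B$, we obtain $E_xZ^\pm\ge3\rho/20-2B\ge\rho/12$. ∎

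**EXAMPLE 1.** Suppose that $y_t\in\{0,1\}$ and that $\varepsilon\le c_a(x)\le1-\varepsilon$ for some $\varepsilon>0$ and all $a,x$. The first $\kappa$ costs all equal 0 with probability at least $\varepsilon^\kappa$, and the same holds for the value 1. Hence (1.2) holds for every $\kappa\ge1$, whatever $\gamma$ is.

**EXAMPLE 2.** In the model with Gaussian noise of [5], Example 1, we have $y_t=c_a(x_t)$ and every $P_a(x,\cdot)$ is equivalent to Lebesgue measure. If $\sigma_a=0$, then $h$ is a.e. constant, and so is $c_a=\lambda_a+h-P_ah$. Therefore (1.2) holds for all large $\kappa$ unless some $c_a$ is a.e. constant.

## 2. Construction of an index strategy with constant decision horizon

The multiples of $\kappa$ are called *decision times*, and the intervals between them *blocks*. A *run* of $a$ is a maximal sequence of consecutive blocks in which $a$ is used. Let $T_a(t)$ be the number of moments $s<t$ at which $a$ was used, and $S_a(t)$ the total cost at those moments. Given a positive nondecreasing function $g$ on $[2,\infty)$, define

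$$J_a(t)=\frac{S_a(t)}{T_a(t)},\qquad \beta_a(t)=\sqrt{\frac{g(t)}{T_a(t)}},\qquad I_a(t)=J_a(t)-\beta_a(t).$$

The *index strategy* is as follows.

**A.** In the first $K$ blocks, use each action once.

**B.** At each decision time $t\ge K\kappa$, choose for the next block an action with the smallest $I_a(t)$. Ties are broken in a fixed order.

For $\kappa=1$ and $g(t)=2\log t$ this is UCB1, written for costs.

Let $M_a(t)$ be the sum of the increments $D_s$ of (1.3) over the moments $s<t$ at which $a$ was used. Given the past, each increment has mean zero and lies in an interval of length $3B$. By Hoeffding's lemma, for every real $\theta$,

$$\exp\{\theta M_a(t)-\tfrac98\theta^2B^2T_a(t)\}\quad\text{is a supermartingale.} \tag{2.1}$$

The terms containing $h$ telescope within a run. Consequently,

$$\text{the increment of } S_a-\lambda_aT_a-M_a \text{ over } [s,t) \text{ has modulus at most } 2B\ell, \tag{2.2}$$

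where $\ell$ is the number of runs of $a$ that meet $[s,t)$.

When $a$ is fixed, we number its own blocks $1,2,\dots$ Let $Z_i$ be the cost of block $i$ minus $\kappa\lambda_a$. Let $\chi_i=1$ if block $i$ opens a run, and $\chi_i=0$ otherwise. Put

$$W_n=\sum_{i\le n}Z_i,\qquad \bar y_n=\lambda_a+\frac{W_n}{\kappa n},\qquad R_n=\sum_{i\le n}\chi_i,\qquad Q_n=\sum_{i\le n}\chi_iZ_i^+ .$$

Let $\widetilde M_n$ be the value of $M_a$ at the end of block $n$. By (2.2),

$$|W_n-\widetilde M_n|\le2BR_n. \tag{2.3}$$

At the start of block $i$ the value of $\chi_i$ is known, and the conditional mean of $Z_i^+$ is at least $\nu$.

**LEMMA 2.1.** *Assume (1.2). For every $\eta>0$ there is $p>0$ such that, for all $a$ and $x$,*

$$P^a_x\Big\{\sum_{t<m}y_t\le(\lambda_a+\eta)m\ \text{ for all } m=\kappa,2\kappa,\dots\Big\}\ge p .$$

*Proof.* Choose $k$ with $\eta k\kappa\ge2B+1$. Since $Z^-\le\kappa$, with probability at least $(\nu/\kappa)^k$ each of the first $k$ blocks costs less than $\kappa\lambda_a$.

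Apply the maximal inequality to (2.1) with $\theta=8\eta/(9B^2)$. From any initial state, with probability at least $1-e^{-\theta}$ we have $M(t)\le1+\eta t$ for all $t$. On this event

$$\sum_{s<t}(y_s-\lambda_a)\le2B+1+\eta t\le\eta(k\kappa+t).$$

The Markov property at time $k\kappa$ gives the assertion with $p=(\nu/\kappa)^k(1-e^{-\theta})$. ∎

## 3. Selfoptimality of the index strategy

In this section we assume (1.1), (1.2) and

$$g(t)\to\infty,\qquad t^{-\delta}g(t)\text{ is eventually nonincreasing for every }\delta>0. \tag{3.1}$$

Any positive multiple of $\log t$ satisfies (3.1). The condition implies that $g(t)=o(t)$, and that $g(\alpha t)/g(t)\to1$ for every $\alpha>0$. The letters $s,t$ now denote decision times.

The first two lemmas hold for every sequence of costs in $[0,1]$. The first says that the index of an idle action moves very slowly.

**LEMMA 3.1.** *For every $\delta>0$ there is a nonrandom $t(\delta)\ge K\kappa$ with the following properties. For $t\ge t(\delta)$ and every action $b$ we have $\beta_b(t)\le2$. If $t(\delta)\le s\le t$ and $b$ is not used in $[s,t)$, then*

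$$I_b(s)-\delta\log(t/s)\le I_b(t)\le I_b(s). \tag{3.2}$$

*Proof.* Let $t$ be large. Take $a$ with $T_a(t)\ge t/K$, and let $t'<t$ be the last time at which $a$ was chosen. Then $t'\ge T_a(t')\ge t/(2K)$. For every $b$,

$$1-\beta_b(t')\ge I_b(t')\ge I_a(t')\ge-\sqrt{2Kg(t)/t}.$$

Hence $\beta_b(t)\le\beta_b(t')\sqrt{g(t)/g(t')}\le1+o(1)$. If $s$ is large and $b$ is not used in $[s,t)$, then

$$0\le I_b(s)-I_b(t)=\beta_b(t)\big(1-\sqrt{g(s)/g(t)}\big)\le2\big(1-(s/t)^{\delta/2}\big)\le\delta\log(t/s).\qquad∎$$

In particular, every action is used infinitely often. The strong law for martingales with bounded increments then gives, for every $a$,

$$\max_{m\le n}|\widetilde M_m|=o(n),\qquad Q_n\ge\nu R_n-o(n)\qquad\text{a.s.} \tag{3.3}$$

Next we show that an action is abandoned only when its index, slightly modified, is at a record high.

**LEMMA 3.2.** *Suppose that block $n+1$ of $a$ opens a run at a time not later than $t$. Put*

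$$F_m=\bar y_m-\sqrt{g(t)/(\kappa m)}+\delta\log m .$$

*Then $F_m\le F_n$ whenever $t(\delta)/\kappa\le m\le n$.*

*Proof.* Block $n$ closes a run. It therefore suffices to prove $F_m\le F_l$ when $m<l\le n$ and the blocks $m+1,\dots,l$ form the final part of one run.

Let these blocks fill the interval $[s,e)$, and let $b\ne a$ be the action chosen at $e$. Since $s\ge\kappa m$, we have $s\ge t(\delta)$ and $e/s\le l/m$. By (3.2),

$$I_a(s)\le I_b(s)\le I_b(e)+\delta\log(e/s)\le I_a(e)+\delta\log(l/m).$$

As $g(s)\le g(e)$, this gives

$$\bar y_m-\bar y_l\le\sqrt{g(s)/\kappa}\,(m^{-1/2}-l^{-1/2})+\delta\log(l/m).$$

Replacing $g(s)$ by $g(t)\ge g(s)$, we obtain $F_m\le F_l$. ∎

An action can look too cheap for a long time only if it has many runs. But each run raises the record, and the record has a bounded range. This is the idea of the next lemma.

**LEMMA 3.3.** *For every $\eta\in(0,1)$ there is a nonrandom $C$ such that a.s., for all large $t$ and all $a$,*

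$$T_a(t)\ge Cg(t)\quad\text{implies}\quad I_a(t)\ge\lambda_a-4\eta .$$

*Proof.* Put

$$d=\frac{\nu\eta}{4B},\qquad\Lambda=e^{4/d},\qquad\delta=\frac{\eta}{2\log\Lambda},\qquad C=\frac{2\Lambda}{\eta^3}.$$

Fix $a$ and a trajectory on which (3.3) holds. Let $t$ be large and $T_a(t)=\kappa n'\ge Cg(t)$. Then $\beta_a(t)\le\eta$, so it is enough to derive a contradiction from $W_{n'}<-3\eta\kappa n'$.

Let the run containing block $n'$ open with block $n+1$. By (2.2) and (3.3),

$$W_n\le W_{n'}+2B+o(n')\le-2\eta\kappa n' .$$

Hence $\bar y_n\le\lambda_a-2\eta$. Since $W_n\ge-\kappa n$, we also have $n\ge2\eta n'$.

Put $n_1=\lceil n/\Lambda\rceil$. Then $\kappa n_1\ge4g(t)/\eta^2$, so $n_1$ tends to infinity with $t$. On $[n_1,n]$ the sequence $F_m-\bar y_m$ is increasing, and its total increase is at most

$$\sqrt{g(t)/(\kappa n_1)}+\delta\log\Lambda\le\eta .$$

Therefore $F_n-F_{n_1}\le2$. Moreover, Lemma 3.2 yields

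$$\bar y_m\le\bar y_n+\eta\le\lambda_a-\eta\qquad(n_1\le m\le n). \tag{3.4}$$

We estimate the sum $\Sigma=\sum_{i=n_1+1}^n\chi_iZ_i^+/(\kappa i)$ in two ways.

Let $\bar F_i=\max_{n_1\le m\le i}F_m$. If $n_1<i\le n$ and $\chi_i=1$, then $\bar F_{i-1}=F_{i-1}$ by Lemma 3.2. Using (3.4), we get

$$\bar F_i-\bar F_{i-1}=(F_i-F_{i-1})^+\ge(\bar y_i-\bar y_{i-1})^+=\frac{\big(Z_i+\kappa(\lambda_a-\bar y_{i-1})\big)^+}{\kappa i}\ge\frac{Z_i^+}{\kappa i}.$$

Thus $\Sigma\le\bar F_n-\bar F_{n_1}=F_n-F_{n_1}\le2$.

On the other hand, (3.4), (2.3) and (3.3) give $2BR_m\ge\eta\kappa m-o(m)$ for $n_1\le m\le n$. By (3.3) again, $Q_m\ge d\kappa m$ for these $m$. Summing by parts and using $Q_{n_1}\le\kappa n_1$, we obtain

$$\Sigma=\frac{Q_n}{\kappa n}-\frac{Q_{n_1}}{\kappa n_1}+\sum_{i=n_1}^{n-1}\frac{Q_i}{\kappa i(i+1)}\ge-1+d\log\Lambda-o(1)=3-o(1).$$

For large $t$ this is a contradiction. ∎

We turn to actions that look too expensive. Call $t\ge K\kappa$ an *$\eta$-high time for $a$* if $a$ is chosen at $t$ and $I_a(t)\ge\lambda_a+\eta$.

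**LEMMA 3.4.** *For every $\eta>0$ there are nonrandom $p>0$ and $t_1$ with the following property. If $t\ge t_1$ is an $\eta$-high time for $a$, then, given $\mathfrak F_t$, the action $a$ is used throughout $[t,2t)$ with probability at least $p$.*

*Proof.* Take $t_1=t(\eta/5)$, and take $p$ from Lemma 2.1 applied with $\eta/2$. Write $T=T_a(t)$ and $I=I_a(t)$.

Let $m<t$ be a positive multiple of $\kappa$. Suppose that $a$ was used throughout $[t,t+m)$, at a total cost of at most $(\lambda_a+\eta/2)m$. Then

$$(T+m)I_a(t+m)=S_a(t+m)-\sqrt{g(t+m)(T+m)}\le TI+(I-\eta/2)m .$$

Since $T+m\le2t$, it follows that $I_a(t+m)\le I-\eta m/(4t)$. For $b\neq a$, (3.2) gives $I_b(t+m)\ge I-\eta m/(5t)$. Hence $a$ is chosen again at $t+m$.

So before time $2t$ the strategy keeps using $a$ as long as the inequalities of Lemma 2.1 hold. With probability at least $p$ none of them fails. ∎

**LEMMA 3.5.** *For every $a$ and $\eta>0$ the following hold a.s.*

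(i) *If there are infinitely many $\eta$-high times for $a$, then $a$ is used throughout $[t,2t)$ for infinitely many $t$.*

(ii) $S_a(t)\le\lambda_aT_a(t)+o(t)$.

*Proof.* Call a high time $t$ *successful* if $a$ is used throughout $[t,2t)$.

(i) Fix $t'\ge t_1$. Let $\tau_1$ be the first high time $\ge t'$, and $\tau_{k+1}$ the first high time $\ge2\tau_k$. By Lemma 3.4, the probability that $\tau_1,\dots,\tau_k$ are all finite and unsuccessful is at most $(1-p)^k$. Let $k\to\infty$ and then $t'\to\infty$.

(ii) Let $H_k$ be the number of runs of $a$ that open at high times in $[2^k,2^{k+1})$. After a successful one, no further run opens in this interval. Thus $P(H_k>k)\le(1-p)^k$ when $2^k\ge t_1$. By the Borel–Cantelli lemma, a.s. only $O(\log^2t)$ runs of $a$ open at high times before $t$.

Let $s$ be the last decision time in $[K\kappa,t]$ with $I_a(s)<\lambda_a+\eta$, and put $s=K\kappa$ if there is none. In both cases

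$$S_a(s)\le(\lambda_a+\eta)T_a(s)+\sqrt{tg(t)}+\kappa .$$

All runs of $a$ that meet $[s,t)$, except possibly one, open at high times. By (2.2) and (3.3), $S_a(t)\le\lambda_aT_a(t)+\eta t+o(t)$. Now let $\eta\to0$ along a sequence. ∎

We can now prove the main result.

**THEOREM 3.1.** *Assume (1.1), (1.2) and (3.1). Then under the index strategy with the constant horizon $\kappa$,*

$$\lim_{t\to\infty}J(t)=\lambda^*\qquad\text{a.s.}$$

*Moreover, there is a nonrandom $C$ such that $\limsup_{t\to\infty}T_b(t)/g(t)\le C$ a.s. for every action $b$ with $\Delta_b>0$.*

*Proof.* We begin with the second assertion. Let $3\eta$ be the smallest positive gap, and take $C$ from Lemma 3.3 applied with $\eta/4$. Then a.s., for large $s$,

$$\Delta_b>0\ \text{ and }\ T_b(s)\ge Cg(s)\quad\text{imply}\quad I_b(s)\ge\lambda^*+2\eta. \tag{3.5}$$

Call $t$ *good* if the optimal actions together were used at least $t/2$ times before $t$.

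*There are infinitely many good times.* Suppose not, and fix an optimal action $a$. Let $t$ be a large time at which $a$ is chosen. Some nonoptimal $b$ has $T_b(t)\ge t/(2K)$. If $s<t$ is the last time at which $b$ was chosen, then

$$s\ge T_b(s)\ge t/(3K)\ge Cg(s).$$

By (3.5), $I_a(s)\ge I_b(s)\ge\lambda^*+2\eta$. Let $t'\in(s,t]$ be the first time after $s$ at which $a$ is chosen. By (3.2) with $\delta=\eta/\log(3K)$, we have $I_a(t')\ge\lambda^*+\eta$.

So there are infinitely many $\eta$-high times for $a$. By Lemma 3.5(i), $a$ is used throughout $[t,2t)$ for infinitely many $t$. Each such $2t$ is good, which is a contradiction.

*If $t$ is large and good, then $2t$ is good.* Some optimal $a$ has $T_a(t)\ge t/(2K)$. For $s\in[t,2t]$ we then have $T_a(s)\ge s/(4K)$, and Lemma 3.5(ii) gives $I_a(s)\le J_a(s)\le\lambda^*+\eta$. By (3.5),

$$\text{a nonoptimal } b \text{ can be chosen at } s \text{ only if } T_b(s)<Cg(s). \tag{3.6}$$

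Hence the nonoptimal actions are used at most $t/2+K(Cg(2t)+\kappa)\le t$ times before $2t$.

By induction, (3.6) holds for all large $s$. This proves the second assertion.

Summing Lemma 3.5(ii) over $a$, we now get

$$tJ(t)\le\sum_a\lambda_aT_a(t)+o(t)=\lambda^*t+o(t).$$

Conversely, take any $\eta\in(0,1)$ and the corresponding $C$ of Lemma 3.3. For large $t$ and every $a$ we have $S_a(t)\ge(\lambda_a-4\eta)T_a(t)-Cg(t)$. This follows from the lemma if $T_a(t)\ge Cg(t)$, and otherwise the right side is negative. Hence $\liminf J(t)\ge\lambda^*-4\eta$. Since the costs are bounded, convergence along decision times implies convergence along all times. ∎

Lemma 1.1 and Example 1 give

**COROLLARY 3.1.** *Under (1.1) and (3.1), the index strategy is selfoptimizing for every $\kappa\ge(30B/\sigma)^2$. For binary costs as in Example 1 it is selfoptimizing for every $\kappa\ge1$. In particular, UCB1 itself is selfoptimizing in that case.* ∎

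The controller can also supply the noise.

**COROLLARY 3.2.** *Assume only (1.1). After observing $y_t$, draw $y'_t\in\{0,1\}$ with conditional mean $(1+y_t)/3$, and run UCB1 on the costs $y'_t$. Then the true average cost $J(t)$ tends to $\lambda^*$ a.s.*

*Proof.* The costs $y'_t$ fall under Example 1, with stationary means $(1+\lambda_a)/3$. By Theorem 3.1 their average tends to $(1+\lambda^*)/3$. By the strong law for martingales, the average of $y_t'-(1+y_t)/3$ tends to 0. ∎

This strategy has horizon one, does not observe the states, and uses no information about $\gamma$.

## 4. Strategy for a given duration

Theorem 3.1 gives no rate, and for small $\nu$ the wait for a successful high time may be very long. If $\nu$ exceeds a multiple of $B$, much more is true: with high probability, the bias never exceeds a fixed fraction of the confidence term $\beta_a$.

Let the duration $\tau\ge K\kappa$ be a known multiple of $\kappa$. We use the index strategy with the constant function

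$$g=100B^2L,\qquad L=\log(3K\tau^2).$$

We assume (1.1) and

$$\nu\ge40B. \tag{4.1}$$

By Lemma 1.1, (4.1) holds whenever $\kappa\ge(480B/\sigma)^2$. This threshold does not depend on $\tau$, on $K$ or on the gaps. Put $G=\sqrt{g\kappa}$. Since $\kappa\ge\nu\ge40B$, we have $G\ge40B$.

**PROPOSITION 4.1.** *With probability at least $1-1/\tau$, for every $a$ and every $1\le n\le T_a(\tau)/\kappa$,*

$$2BR_n\le G\sqrt n/4,\qquad|W_n|\le G\sqrt n/2. \tag{4.2}$$

*In particular, on this event $|J_a(t)-\lambda_a|\le\beta_a(t)/2$ at all decision times $t\in[K\kappa,\tau]$.*

*Proof.* Fix $a$ and $n$. By (2.1) and the maximal inequality, the probability that block $n$ is played and $|\widetilde M_n|>G\sqrt n/4$ is at most $2\exp\{-G^2/(72B^2\kappa)\}\le2e^{-L}$.

Next, $E^a_xZ^2\le(\tfrac32B\sqrt\kappa+2B)^2\le V:=\tfrac{25}2B^2\kappa$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ it follows that, for $\theta\ge0$,

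$$\exp\{\theta(\nu R_n-Q_n)-\theta^2Vn/2\}$$

is a supermartingale when updated after each block of $a$. So the probability that block $n$ is played and $\nu R_n-Q_n>G\sqrt n/2$ is at most $\exp\{-G^2/(8V)\}=e^{-L}$.

Thus, outside an event of probability at most $3K\tau e^{-L}=1/\tau$,

$$|\widetilde M_n|\le G\sqrt n/4,\qquad\nu R_n\le Q_n+G\sqrt n/2 \tag{4.3}$$

for all the $a$ and $n$ in question.

We deduce (4.2) from (4.3) by induction on $n$. By (2.3), the first inequality in (4.2) implies the second. For $n=1$ the first holds because $G\ge40B$. Assume (4.2) for $1,\dots,n$, and put

$$U_i=(W_i-G\sqrt i)/i,\qquad\bar U_i=\max_{m\le i}U_m .$$

Thus $U_i$ is the value of $\kappa(I_a-\lambda_a)$ after block $i$. By the inductive hypothesis,

$$-\frac{3G}{2\sqrt i}\le U_i\le-\frac G{2\sqrt i}\qquad(i\le n).$$

For $2\le i\le n$ this gives

$$i(U_i-U_{i-1})=Z_i-U_{i-1}-G(\sqrt i-\sqrt{i-1})\ge Z_i .$$

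Since $g$ is constant, the indices of idle actions do not move. The proof of Lemma 3.2 therefore applies with $\delta=0$ and all $m\ge1$. It shows that $\bar U_{i-1}=U_{i-1}$ whenever $\chi_i=1$. Hence $\chi_iZ_i^+\le i(\bar U_i-\bar U_{i-1})$ for $2\le i\le n$. Summing, and using $U_i\le\bar U_i\le0$, we get

$$Q_n-Z_1^+\le n\bar U_n-\bar U_1-\sum_{i=1}^{n-1}\bar U_i\le\frac{3G}2\Big(1+\sum_{i=1}^ni^{-1/2}\Big)\le3G\sqrt n .$$

As $Z_1^+\le G/2$, (4.3) yields $\nu R_n\le4G\sqrt n$. Finally, by (4.1),

$$2BR_{n+1}\le2B+\frac{8B}\nu G\sqrt n\le\frac G{20}+\frac{G\sqrt n}5\le\frac{G\sqrt{n+1}}4.\qquad∎$$

**THEOREM 4.1.** *Assume (1.1) and (4.1), and let $g=100B^2\log(3K\tau^2)$. With probability at least $1-1/\tau$,*

$$\sum_{t<\tau}y_t-\tau\lambda^*\le\sqrt{Kg\tau}+K\kappa .$$

*If the optimal action is unique, then also*

$$E\sum_{t<\tau}y_t-\tau\lambda^*\le\sum_{a:\,\Delta_a>0}\frac{3g}{\Delta_a}+2K\kappa .$$

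*Proof.* On the event of Proposition 4.1, the index of an optimal action never exceeds $\lambda^*$. Fix $a$, and let $s<\tau$ be the last time at which $a$ is chosen in step B. If there is no such time, $a$ is used in one block only, and the bounds below for time $\tau$ are immediate.

From $I_a(s)\le\lambda^*$ we get $S_a(s)-\lambda^*T_a(s)\le\sqrt{gT_a(s)}$. Hence

$$S_a(\tau)-\lambda^*T_a(\tau)\le\sqrt{gT_a(\tau)}+\kappa .$$

Summing over $a$ and applying the Schwarz inequality proves the first assertion.

Let $R$ be the total number of runs before $\tau$, and put $X=\sum_a\Delta_aT_a(\tau)+2BR$. By (2.2), the left side of the second assertion is at most $EX$.

Let $\Delta_a>0$. On the event of Proposition 4.1 we have $\lambda_a-\frac32\beta_a(s)\le I_a(s)\le\lambda^*$, so $T_a(s)\le9g/(4\Delta_a^2)$. Thus $\Delta_aT_a(\tau)\le9g/(4\Delta_a)+\kappa$. By (4.2), the number of runs of $a$, multiplied by $2B$, is at most

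$$\sqrt{gT_a(s)}/4+2B\le3g/(8\Delta_a)+2B .$$

The optimal action has at most one run more than all the others together. Therefore, on this event,

$$X\le\sum_{a:\,\Delta_a>0}3g/\Delta_a+K(\kappa+4B).$$

On the complement $X\le2\tau$, which contributes at most 2 to $EX$. Since $\kappa\ge40B$, the assertion follows. ∎

The orders $\log\tau$ and $\sqrt{\tau\log\tau}$ are those obtained in [7] with a rarely switching algorithm. Here nothing in the strategy restricts switching beyond the fixed horizon.

## 5. Counterexamples

We use a family of models $\mathcal M(\alpha,\lambda_1,\lambda_2)$ with one arm, $E=\{0,1\}$, initial state 0 and two actions. Action 1 sends the arm to state 1, and action 2 sends it to state 0. The costs take the values 0 and 1, with means

$$c_1(0)=\alpha,\qquad c_1(1)=\lambda_1,\qquad c_2\equiv\lambda_2 .$$

Condition (1.1) holds for every $\gamma$. The only transient effect is in the first step of each run of action 1.

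We first show that the way of exploring matters. In these models, the strategy with forcing of [5], Section 2, plays one block of action 1 followed by one block of action 2 at an infinite, rare sequence of prescribed decision times. Otherwise it chooses the action with the smaller $J_a(t)$.

**PROPOSITION 5.1.** *For every $\kappa\ge1$ the model $\mathcal M=\mathcal M(\frac34,\frac12,\frac12+\frac1{8\kappa})$ falls under Example 1 with $\varepsilon=1/4$. Nevertheless, under the strategy with forcing and horizon $\kappa$,*

$$P\{\liminf_{t\to\infty}J(t)\ge\lambda_2\}>0,\qquad\text{while }\lambda_2>\lambda^*.$$

*For $\kappa=1$ the same is true for Thompson sampling with uniform priors.*

*Proof.* Let $\mathcal M^\circ$ be the same model with the state reset to 0 at each decision time. In $\mathcal M^\circ$ the blocks of each action are i.i.d., and action 1 has mean cost $\frac12+\frac1{4\kappa}>\lambda_2$ per unit time. Hence $\liminf J(t)\ge\lambda_2$ a.s. in $\mathcal M^\circ$, under any strategy.

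In $\mathcal M^\circ$, both strategies a.s. use action 1 in two consecutive blocks only finitely often. For forcing this follows from the strong law, because eventually $J_2(t)<J_1(t)$. For Thompson sampling it follows from [3], Theorem 4. That theorem states that, for two Bernoulli arms with distinct means in $(0,1)$, a.s. every sufficiently late window of a given length contains at most one play of the inferior arm.

Let $\Gamma$ be the event that no block of action 1 starting at or after $t_1$ directly follows another block of action 1. We can choose a decision time $t_1$ and a history of actions and costs before $t_1$ such that, in $\mathcal M^\circ$, this history and $\Gamma$ occur together with positive probability.

The same history has positive probability in $\mathcal M$, because all the means lie in $(0,1)$. Given this history, actions and costs evolve identically in the two models until a decision violates $\Gamma$. Their conditional laws therefore agree on $\Gamma$, and the assertion follows. ∎

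**Remark 5.1.** Let action 1 instead send the arm to each state with probability $1/2$, independently of the cost, and put $c_1(1)=1/4$. This does not change the law of the actions and costs. Every transition now reaches state 0 with probability at least $1/2$. So Proposition 5.1 remains true when (1.1) is required for all Markov controls, as in [5].

Finally, we show that (1.2) cannot be dropped. The same example shows that, for fixed $\gamma$ in (1.1), the order $\sigma^{-2}$ of the horizon in Corollary 3.1 is sharp.

**PROPOSITION 5.2.** *Let $0<p\le1/10$, let $g$ satisfy (3.1), and consider $\mathcal M(1,p,2p)$, for which $\lambda^*=p$ and $\sigma^2=p(1-p)$. If $\kappa>1/p$, the index strategy is selfoptimizing. If $\kappa\le1/(10p)$, then under this strategy $J(t)\to2p$ with positive probability.*

*Proof.* For $\kappa>1/p$, a block of action 1 started at 0 has cost $1<\kappa p$ with positive probability. The other requirements in (1.2) are clear, so Theorem 3.1 applies.

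Let $\kappa p\le1/10$. Take independent random variables

$$\xi_i\sim1+\mathrm{Bin}(\kappa-1,p),\qquad\xi_i'\sim\mathrm{Bin}(\kappa,p),\qquad\xi_i''\sim\mathrm{Bin}(\kappa,2p).$$

Let block $i$ of action 1 cost $\xi_i$ if it opens a run, and $\xi'_i$ otherwise. Let block $i$ of action 2 cost $\xi''_i$. Define $\Gamma_m$ as the event that

- all running means of $(\xi_i)$ are at most $5/4$,
- all running means of $(\xi_i'')$ are at most $1/4$,
- $\xi_i=\xi'_i=1$ for $i\le m$.

We have $E\xi_i\le1.1$ and $E\xi_i''\le0.2$. A random walk with negative drift stays nonpositive with positive probability, so $P(\Gamma_m)>0$ for every $m$.

On $\Gamma_0$, consider the auxiliary trajectory of the strategy in which block $i$ of action 1 always costs $\xi_i$. All constants in the estimates below are nonrandom. We have $1\le\kappa J_1\le5/4$ and $\kappa J_2\le1/4$. So action 1 is chosen in step B only if $\kappa\beta_1\ge3/4$. Consequently, $T_1(t)=O(g(t))$ and $T_2(t)\sim t$.

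Suppose that action 2 is chosen at $t-\kappa$ and action 1 at $t$, where $t$ is large. Then $I_1(t-\kappa)\ge I_2(t-\kappa)$. By Lemma 3.1 and $T_2(t)\sim t$,

$$I_1(t)\ge I_1(t-\kappa)-O(1/t),\qquad I_2(t+\kappa)\le I_2(t-\kappa)+O(1/t).$$

Write $T=T_1(t)$. During the block starting at $t$, the average $J_1$ decreases by at most $1/(4(T+\kappa))$. In the same block $\beta_1$ decreases by at least

$$\beta_1(t)\Big(1-\sqrt{\frac T{T+\kappa}}\Big)-O(1/t)\ge\frac3{8(T+\kappa)}-O(1/t).$$

Therefore

$$I_1(t+\kappa)-I_2(t+\kappa)\ge\frac1{8(T+\kappa)}-O(1/t).$$

Since $T=O(g(t))=o(t)$, the right side is positive beyond a nonrandom time. Every run of action 1 that opens after that time consists of a single block. The earlier runs end by a nonrandom time, because $T_1(t)=O(g(t))$. So there is a nonrandom $m$ such that every block $i>m$ of action 1 opens a run.

On $\Gamma_m$ the true trajectory thus coincides with the auxiliary one. There $T_1(t)=o(t)$, and $J(t)\to2p$ a.s. by the strong law for $(\xi_i'')$. ∎
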